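# Induced Connectivity and Excluded Split Graphs: A Dichotomy for Integrality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard node and edge based formulations for connected subgraph problems have exact LP relaxations on graphs of very small independence number. On general graphs their integrality gaps are unbounded. This article determines on which graph classes closed under vertex deletion and edge contraction the gaps are bounded: precisely on those that omit some split graph.

If a split graph on $h$ vertices is excluded as an induced minor, the node-separator relaxation of node-weighted Steiner forest has gap $O(h)$. The same bound follows for the edge based relaxation of node-weighted Steiner tree, and for both relaxations of the maximum-weight connected subgraph problem in its minimization form. A randomized algorithm attains the bound in expected polynomial time, and for excluded complete graphs the bound is tight up to a constant factor. On classes that contain all split graphs, the gaps grow at least logarithmically and constant-factor approximation is $\mathcal{NP}$-hard. We also show that on every node-weighted Steiner tree instance the edge based LP bound is at most twice the node based one.

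## 1 Introduction

Many network design problems ask for a cheap set of vertices whose induced subgraph connects given terminals. Two kinds of integer programs compete for such problems. Node based formulations require a chosen vertex in each separator, see e.g. Fischetti et al. [2017]. Edge based formulations add variables for an arborescence, see e.g. Álvarez-Miranda et al. [2013]. For either kind, one would like to know on which graphs the LP bound can be trusted.

One line of work restricts the independence number $\alpha(G)$. Wang et al. [2017] show that the node-separator inequalities describe the connected subgraph polytope exactly when $\alpha(G)\le 2$. Rehfeldt et al. [2020] show that the edge based formulation is stronger, and that it describes this polytope when $\alpha(G)\le 3$. They also give an example with $\alpha(G)=4$ where it does not.

A second line of work restricts the density. Node-weighted Steiner problems contain set cover, so the logarithmic approximation ratio of Klein and Ravi [1995] is essentially optimal in general. Demaine et al. [2014] obtain a constant integrality gap on every proper minor-closed class. See Berman and Yaroslavtsev [2012] for a better constant on planar graphs, and Chekuri et al. [2019] for higher connectivity. The analysis for minor-closed classes rests on the average degree of a minor of the input graph. For $K_h$-minor-free graphs this degree can be of order $h\sqrt{\log h}$, see Thomason [1984].

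Both restrictions exclude an *induced minor*: an edgeless graph in the first case, and a complete graph in the second. This article identifies all graphs whose exclusion bounds the gap. They are the *split graphs*, whose vertices can be partitioned into a clique and an independent set.

### 1.1 Contribution

The main result concerns graphs that exclude a split graph on $h$ vertices as an induced minor. On these graphs, the four formulations of Section 1.3 have integrality gap $O(h)$, and a randomized algorithm attains this ratio (Theorem 9). For the maximum-weight connected subgraph problem, the gap refers to the minimization form of the objective. The bound is tight for $K_h$ (Proposition 10), so the worst gap on $K_h$-minor-free graphs is $\Theta(h)$. A dichotomy for all induced-minor-closed classes follows, both for the gaps and for approximability (Theorem 11).

These classes need not be sparse, and the usual primal-dual analysis fails on them. The proof has three parts. First, Steiner forest is reduced, on any graph and with a loss of a factor 3, to hitting the neighborhoods of one nested family of connected sets. Second, an excluded split graph forces a vertex around which these neighborhoods have only $2^{O(h)}$ approximate shapes. Third, this structure implies that a round of independent sampling halves the remaining LP value in expectation.

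The reduction adapts the moat growing of Agrawal et al. [1995] and Goemans and Williamson [1995]. Auxiliary covering problems for vertices shared by several moats appear, with logarithmic losses, in the online algorithms of Hajiaghayi et al. [2017] and Borst et al. [2024]. The sampling analysis borrows the elimination order of quasi-uniform sampling, due to Varadarajan [2010] and Chan et al. [2012].

Finally, we compare the two kinds of formulations on arbitrary graphs. Rehfeldt et al. [2020] show that for unweighted Steiner tree the supremum of the ratio of the two LP values is at least 2. We show that the ratio is at most 2, even with node weights (Theorem 12). This part is an application of known results on element-connectivity.

### 1.2 Definitions and notation

Let $G=(V,E)$ be a finite simple graph. For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$. The *trace* of $A$ on $X\subseteq V$ is $N_X(A):=N(A)\cap X$. Neighborhoods in another graph $\Gamma$ are written $N_\Gamma$. For $x\ge 0$ we call $x(A):=\sum_{v\in A}x(v)$ the *mass* of $A$. By $\mathcal C(v,w)$ we denote the family of sets $C\subseteq V\setminus\{v,w\}$ such that $G-C$ has no $v$-$w$ path.

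A vertex set is *connected* if it induces a connected subgraph. A graph $H$ is an *induced minor* of $G$ if it arises by deleting vertices and contracting edges. Equivalently, $G$ has disjoint non-empty connected *branch sets*, one for each vertex of $H$, that are adjacent exactly as in $H$.

A family of non-empty connected sets is *scattered* if any two members are disjoint and non-adjacent. It is *nested* if this holds for any two members of which neither contains the other.

A set family *shatters* $Y$ if every subset of $Y$ is the intersection of $Y$ with a member. Its *VC-dimension* is the largest size of a shattered set. The optimal values of a formulation $F$ and of its LP relaxation are $v(F)$ and $v_{LP}(F)$.

### 1.3 Preliminaries: problems, formulations, and tools

**Node-weighted Steiner forest and tree**

We are given costs $c:V\to\mathbb Q_{\ge0}$ and a non-empty set $P$ of vertex pairs. The vertices in these pairs form the set $T$ of *terminals*. A set $F\supseteq T$ is *feasible* if each pair lies in one component of $G[F]$. We assume that $V$ is feasible, and seek a feasible set of minimum cost. In the *Steiner tree* case, $P$ consists of all pairs of terminals. The names of the formulations follow Rehfeldt et al. [2020].

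**Formulation 1.** *Terminal Node Separator Formulation (TNCut)*

$$\min\ c^Tx\quad\text{s.t.}\quad x(C)\ge1\ \ (\{t,u\}\in P,\ C\in\mathcal C(t,u)),\qquad x(t)=1\ \ (t\in T),\qquad x\in\{0,1\}^V.$$

For Steiner tree, fix a root $r\in T$ and replace each edge by two opposite arcs. Introduce a variable $y(a)$ for each arc $a$, and let $\delta^-(U)$ be the set of arcs entering $U$.

**Formulation 2.** *Rooted Steiner Arborescence Formulation (RSA)*

$$\begin{aligned}\min\ c^Tx\quad\text{s.t.}\quad y(\delta^-(v))&=x(v)&&(v\ne r),\\ y(\delta^-(U))&\ge x(v)&&(v\in U\subseteq V\setminus\{r\}),\\ x(t)&=1&&(t\in T),\qquad x,y\text{ binary}.\end{aligned}$$

**Maximum-weight connected subgraph problem (MWCSP)**

Given $p:V\to\mathbb Q$, we seek a connected, possibly empty, set $S$ that maximizes $p(S)$. Let $T_p:=\{v\mid p(v)>0\}$. An equivalent task is to minimize the *loss* $p(T_p)-p(S)$, which is the sum of the missed prizes and the paid costs.

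**Formulation 3.** *Node Separator Formulation (NCut)*

$$\max\ p^Tx\quad\text{s.t.}\quad x(v)+x(w)-x(C)\le1\ \ (v\ne w,\ C\in\mathcal C(v,w)),\qquad x\in\{0,1\}^V.$$

For the edge based counterpart, add an artificial root with an arc to each vertex of $V$.

**Formulation 4.** *Extended Steiner Arborescence Formulation (ESA)*

$$\begin{aligned}\max\ p^Tx\quad\text{s.t.}\quad y(\delta^-(v))&=x(v)&&(v\in V),\\ y(\delta^-(U))&\ge x(v)&&(v\in U\subseteq V),\\ y(\delta^-(V))&\le1,&&x,y\text{ binary}.\end{aligned}$$

We say that $TNCut$ or $RSA$ has *gap at most $g$* if $v\le g\,v_{LP}$. For $NCut$ and $ESA$ the phrase means $p(T_p)-v\le g\,(p(T_p)-v_{LP})$. All approximation statements for MWCSP likewise refer to the loss.

The LP relaxations of $RSA$ and $ESA$ project into those of $TNCut$ and $NCut$, respectively. This follows from Rehfeldt et al. [2020, Propositions 2 and 18]. It therefore suffices to prove upper bounds for the node based formulations and lower bounds for the edge based ones.

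**Tools**

Besides Menger's theorem, we use the following results.

(T1) A graph of average degree at least $4q$ has a $q$-connected subgraph (Mader [1972]).

(T2) In a $5q^2$-connected graph, any $q$ vertices are the branch vertices of a subdivision of $K_q$. Indeed, by Thomas and Wollan [2005], any $\ell$ disjoint vertex pairs in a $10\ell$-connected graph can be joined by disjoint paths. Reserve $q-1$ neighbors for each of the $q$ vertices, all distinct and different from these vertices. Then delete the $q$ vertices and apply the result with $\ell=\binom q2$.

(T3) A family of VC-dimension at most $d$ on at most $n$ points, where $n\ge d\ge1$, has at most $(en/d)^d$ members (Sauer [1972]).

(T4) Let $\mu$ be a probability measure on the ground set of a family of VC-dimension at most $d$. With probability at least $1-\eta$, a sample of $O(d+\log(1/\eta))$ independent points from $\mu$ meets all members of measure at least $1/8$ (Haussler and Welzl [1987], Blumer et al. [1989]).

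(T5) Let $\xi$ be a Poisson variable or a sum of independent indicators, with mean $\mu$. Then $\Pr[\xi<\mu/2]\le e^{-\mu/8}$, and $\Pr[\xi>2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$ (Chernoff bounds).

## 2 Neighborhoods in graphs that exclude a split graph

Throughout this section, $H$ is a split graph on $h$ vertices, partitioned into an independent set $I$ and a clique $J$. The graph $G$ does not contain $H$ as an induced minor. We fix a linear order on $J$.

### 2.1 Scattered families

**Lemma 1.** *The traces of a scattered family on any set $X$ have VC-dimension less than $h$.*

*Proof.* Suppose that an $h$-element set $Y=\{y_u\mid u\in V(H)\}$ is shattered. Each $y_u$ is a neighbor of some member, and hence lies in no member. For $i\in I$ choose a member $A_i$ with $N_Y(A_i)=\{y_i\}\cup\{y_j\mid j\in N_H(i)\}$. For $j<j'$ in $J$ choose a member $A_{jj'}$ with $N_Y(A_{jj'})=\{y_j,y_{j'}\}$. These members are distinct, because their traces are. The sets $A_i$ for $i\in I$ and $\{y_j\}\cup\bigcup_{j'>j}A_{jj'}$ for $j\in J$ are branch sets of $H$, a contradiction. □

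A *configuration* $(\mathcal A,X,x)$ consists of a scattered family $\mathcal A$, a non-empty set $X$ disjoint from all its members, and a function $x:X\to(0,1]$ with
$$x(N_X(A))\le1\qquad\text{for all }A\in\mathcal A.$$
Its *trace graph* $\Gamma$ has vertex set $X$. Two vertices are adjacent if they lie in the trace of a common member, which we call a *witness* of the edge.

The next lemma is an instance of the sampling method of Clarkson and Shor [1989].

**Lemma 2.** *Let $\rho>0$, and suppose that a configuration satisfies $x(N_\Gamma(v))\ge8\rho$ for all $v\in X$. Then there is a non-empty $X'\subseteq X$ such that at least $\rho|X'|$ two-element sets occur as traces on $X'$.*

*Proof.* Put each $v$ into $X'$ independently with probability $x(v)/2$. A fixed witness of an edge $\{u,v\}$ has trace $\{u,v\}$ on $X'$ with probability at least $\frac{x(u)x(v)}4\cdot\frac12$. The expected number of two-element traces is therefore at least
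$$\frac1{16}\sum_{v\in X}x(v)\,x(N_\Gamma(v))\ \ge\ \frac{\rho\,x(X)}2\ =\ \rho\,\mathbb E|X'|.$$
The outcome $X'=\emptyset$ contributes zero to both expectations, so some non-empty outcome is as required. □

We now show that the traces through a suitable vertex are almost contained in one set of bounded mass.

**Lemma 3.** *Let $(\mathcal A,X,x)$ be a configuration with $x\le1/(16h)$. There are $Z\subseteq X$ and $v\in Z$ such that $x(Z)\le103h^4$ and*
$$x(N_X(A)\setminus Z)\le1/8\qquad\text{for all }A\in\mathcal A\text{ with }v\in N(A).$$

*Proof.* If some $v$ has $x(N_\Gamma(v))\le102h^4$, take $Z:=N_\Gamma(v)\cup\{v\}$. So assume that there is no such vertex.

Set $\kappa:=2h^2$. Let $U\subseteq X$ be an inclusion-wise minimal non-empty set with $x(N_\Gamma(U))\le2\kappa$. It exists because $X$ qualifies. Such highly connected pieces with small boundary are a known device, see e.g. Penev et al. [2016].

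**Claim 1.** *Let $S\subseteq X$ with $x(S)\le\kappa$. Then (i) the $\Gamma$-neighbors in $U\setminus S$ of any $u\in U$ have mass at least $96h^4$, and (ii) $U\setminus S$ lies in one component of $\Gamma-S$.*

*Proof.* Part (i) holds because $102h^4-3\kappa\ge96h^4$. For (ii), suppose that two components $C_1,C_2$ meet $U$. Then
$$N_\Gamma(U\cap C_i)\subseteq S\cup(N_\Gamma(U)\cap C_i).$$
For one $i$, the right-hand side has mass at most $2\kappa$. This contradicts the minimality of $U$. □

(Proof of Lemma 3 continued.) Set $Z_0:=N_\Gamma(U)$. In step $i=1,2,\dots$, look for a member $A_i$ whose trace meets $U$ and for which $D_i:=N_X(A_i)\setminus Z_{i-1}$ has mass greater than $1/8$. If there is one, set $Z_i:=Z_{i-1}\cup D_i$. The sets $D_i$ are disjoint subsets of $U$.

If the process stops with fewer than $m:=16h^2$ members, choose any $v\in U$ and add it to the last $Z_i$. The resulting set has mass at most $20h^2$ and proves the lemma. So suppose that $A_1,\dots,A_m$ exist. We will find $H$ as an induced minor.

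Choose $|I|$ of the $m$ indices uniformly at random. For each $i'$ we have $\sum_i x(D_i\cap N(A_{i'}))\le1$. Hence the sum of $x(D_i\cap N(A_{i'}))$ over ordered pairs of distinct chosen indices has expectation at most
$$\frac{|I|(|I|-1)}{m-1}\le\frac1{16}.$$
Fix a choice for which the sum is at most $1/16$, and rename the chosen members as $A_i$, $i\in I$. For each $i\in I$, the vertices of $U$ that are adjacent to $A_i$ and to no other chosen member have mass greater than $1/16$. There are thus at least $h$ of them. From these vertices select distinct $w_{ij}$, one for each $j\in N_H(i)$.

Let $W$ be the set of all $w_{ij}$, and let $Y:=\bigcup_{i\in I}N_X(A_i)$. Then $|W|+|J|\le h^2$ and $x(Y)\le h$. Let $\mathcal A':=\mathcal A\setminus\{A_i\mid i\in I\}$. Define a bipartite graph $B$ with node classes $\mathcal A'$ and $(X\setminus Y)\cup W$, in which a member is adjacent to the vertices in its trace.

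By Claim 1(i), Lemma 2 applies to $(\mathcal A',U\setminus Y,x)$ with $\rho=12h^4$. The two-element traces on the resulting set $X'$ form a graph of average degree at least $24h^4$. By (T1), it has a $6h^4$-connected subgraph $\Phi$. For each edge $e$ of $\Phi$, fix $A_e\in\mathcal A'$ with $N_{X'}(A_e)=e$. These members are distinct.

**Claim 2.** *The graph $B$ contains $|W|$ disjoint paths from $W$ to $V(\Phi)$.*

*Proof.* Let $\Sigma$ be a set of fewer than $|W|$ nodes of $B$. By Menger's theorem, it suffices to connect $W$ to $V(\Phi)$ in $B-\Sigma$. Let $S$ be the union of $Y$, of $\Sigma\cap X$, and of the traces on $X$ of the members in $\Sigma$. Then $x(S)\le h+h^2\le\kappa$.

Choose $w\in W\setminus\Sigma$ and $z\in V(\Phi)\setminus\Sigma$. Both lie in $U$. By Claim 1, there is a $w$-$z$ walk in $\Gamma$ that has at least one inner vertex, and whose inner vertices avoid $S$. Each edge of the walk has an end outside $S$, so its witnesses belong to $\mathcal A'\setminus\Sigma$. Inserting witnesses gives a walk in $B-\Sigma$. □

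(Proof of Lemma 3 continued.) Choose these paths with minimum total length, and call them *access paths*. They meet $V(\Phi)$ only in the set $W'$ of their last vertices. Suppose that $A_e$ lies on an access path and $e\not\subseteq W'$. Then $A_e$ is the last node but one of that path, since otherwise the path could be shortened. Thus at most $\binom{|W|}2+|W|\le h^4$ edges $e$ have $A_e$ on an access path. Deleting these edges from $\Phi$ leaves a $5h^4$-connected graph $\Phi'$.

Choose distinct vertices $z_j\in V(\Phi')\setminus W'$ for $j\in J$. By (T2), these vertices and $W'$ are the branch vertices of a subdivided complete graph in $\Phi'$. Transfer the subdivision to $B$ by inserting $A_e$ into each edge $e$. It then meets the access paths only in $W'$. For $j\in J$, let $B_j$ consist of the following nodes:

- the vertex $z_j$;
- the access paths starting at the vertices $w_{ij}$, and the subdivision paths from their last vertices to $z_j$;
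- the inner nodes of the subdivision paths from $z_j$ to $z_{j'}$, for all $j'>j$.

The sets $B_j$ are disjoint, connected, and pairwise adjacent. Replace each member in $B_j$ by its vertex set, so that $B_j$ becomes a connected set in $G$. Since $\mathcal A$ is scattered, $A_i$ is adjacent to $B_j$ exactly if $B_j$ contains a vertex of $N_X(A_i)$. The only vertices of $Y$ in $B$ are those of $W$. So this happens exactly if $j\in N_H(i)$. Hence the $A_i$ and $B_j$ are branch sets of $H$, a contradiction. □

Sampling from the whole set $Z$ would cost an extra factor $\log h$ in the final bound. The next lemma removes it. Its second step uses the peeling method of Kleitman and Winston [1982], which Lee and Oum [2015] applied to counting cliques.

**Lemma 4.** *There is an absolute integer constant $K\ge16$ such that the following holds for $k:=Kh$. Let $(\mathcal A,X,x)$ be a configuration with $x\le1/k$ and $x(X)\le103h^4$. If $x(N_X(A)\,\triangle\,N_X(A'))>1/8$ for all distinct $A,A'\in\mathcal A$, then $|\mathcal A|<e^{k/1000}$.*

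*Proof.* All estimates below hold once $K$ is large enough, independently of $h$. Suppose that the bound fails. By discarding members, assume $|\mathcal A|=n_0:=\lceil e^{k/1000}\rceil$.

*Step 1: sampling.* Put each $v\in X$ into a set $S$ independently with probability $kx(v)$. By Markov's inequality, $|S|\le k^5$ with probability at least $3/4$. By (T5), a given trace on $S$ has more than $2k$ elements with probability at most $e^{-k/3}$. Two given traces differ in fewer than $k/16$ elements with probability at most $e^{-k/64}$. A union bound lets us fix an $S$ with $|S|\le k^5$ for which none of these events occurs.

Go through the pairs $\{u,v\}\subseteq S$ in turn. If some member not yet used is adjacent to both $u$ and $v$, call one such member $A_{uv}$, mark it as used, and make $\{u,v\}$ an edge of a graph $\Gamma'$ on $S$. At least $n_0-k^{10}$ members stay unused. Their traces on $S$ are cliques of $\Gamma'$.

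*Step 2: peeling.* Order $S$, and let $Q$ be the trace of an unused member. Start with $Y:=S$. As long as $\Gamma'[Y]$ has a vertex of degree less than $|Y|/2$, take the first such vertex $u$. If $u\in Q$, record $u$ and replace $Y$ by $Y\cap N_{\Gamma'}(u)$. Otherwise delete $u$ from $Y$.

At all times, $Q\setminus Y$ is the set of recorded vertices. At most $\log_2|S|+1$ vertices are recorded, and they determine the entire run. So there are only $e^{O(\log^2k)}$ possible runs. We obtain a family $\mathcal Q$ of at least $e^{k/2000}$ traces that have the same final set $Y$ and agree outside $Y$. The graph $\Gamma'[Y]$ has minimum degree at least $|Y|/2$.

*Step 3: random contraction.* There is a set $Y_0\subseteq Y$ with $|Y_0|\le32k$ such that each vertex of $Y\setminus Y_0$ has at least $4k$ $\Gamma'$-neighbors in $Y_0$. If $|Y|\le32k$, take $Y_0=Y$. Otherwise sample each vertex with probability $16k/|Y|$ and apply (T5).

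Define $\pi:Y\to Y_0$ as the identity on $Y_0$, and map each other vertex independently to a uniformly random neighbor in $Y_0$. The *signature* of $Q\in\mathcal Q$ is the pair $(Q\cap Y_0,\ \pi(Q\cap Y))$.

Consider distinct $Q,Q'\in\mathcal Q$ that agree on $Y_0$. Then $Q\triangle Q'\subseteq Y\setminus Y_0$, and we may assume $|Q\setminus Q'|\ge k/32$. Condition on the values of $\pi$ on $Q'\cap Y$. Each vertex of $Q\setminus Q'$ is mapped into $\pi(Q'\cap Y)$ independently, with probability at most $2k/4k$. The two signatures therefore coincide with probability at most $2^{-k/32}$. Since $n_0^2\,2^{-k/32}<1$, we can fix $\pi$ so that all signatures are distinct.

For each $z\in Y_0$, contract in $G$ the connected set formed by $\pi^{-1}(z)$ and the members $A_{uz}$ with $u\in\pi^{-1}(z)\setminus\{z\}$. These sets are disjoint. The new graph still excludes $H$, and the unused members are still scattered. A member with trace $Q$ on $S$ has trace $\pi(Q\cap Y)$ on the contracted vertices.

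Apply Lemma 1 to $G$ and to the new graph. It shows that each coordinate of the signatures ranges over a family of VC-dimension less than $h$ on $Y_0$. By (T3),
$$e^{k/2000}\le|\mathcal Q|\le(32ek/h)^{2h}=(32eK)^{2k/K}.$$
This is false for large $K$. □

### 2.2 Nested families

From now on, $k=Kh$ is as in Lemma 4. In the following statement the members may contain each other, and they may contain vertices of $X$.

**Proposition 5.** *Let $\mathcal L$ be nested, let $\emptyset\ne X\subseteq V$, and let $x:X\to(0,1/k]$. There are a vertex $v\in X$ and a family $\mathcal Z$ of at most $2^k$ subsets of $X$, each of mass at most 2, such that*
$$\mathcal D:=\{N_X(A)\mid A\in\mathcal L,\ v\in N(A),\ x(N_X(A))\le1\}$$
*has the following properties.*

*(a) For each $D\in\mathcal D$ there is a $Z\in\mathcal Z$ with $x(D\setminus Z)\le1/4$.*

*(b) The VC-dimension of $\mathcal D$ is less than $2h$.*

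*Proof.* Discard all members whose trace on $X$ has mass greater than 1. Let $L$ be a minimal set in $\mathcal L\cup\{V\}$ that meets $X$. Then $x(N_X(L))\le1$. Let $\mathcal L'$ consist of the members properly contained in $L$. They avoid $X$, so
$$N_X(A)\subseteq N_X(A')\qquad\text{for }A,A'\in\mathcal L'\text{ with }A\subseteq A'.\tag{1}$$
The maximal members of $\mathcal L'$ form a scattered family $\mathcal A$.

Apply Lemma 3 to $(\mathcal A,X\cap L,x)$ to get a vertex $v$ and a set $Z^*$. Choose a maximal subfamily $\mathcal A^*\subseteq\mathcal A$ whose traces on $Z^*$ have pairwise symmetric differences of mass greater than $1/8$. Lemma 4, applied to $(\mathcal A^*,Z^*,x)$, gives $|\mathcal A^*|\le2^k$. Set
$$\mathcal Z:=\{N_{Z^*}(A^*)\cup N_X(L)\mid A^*\in\mathcal A^*\}.$$

Let $A\in\mathcal L$ with $v\in N(A)$. Since $v\in L\setminus A$ and $\mathcal L$ is nested, we have $A\in\mathcal L'$. Choose $A'\in\mathcal A$ with $A\subseteq A'$. By (1), $v\in N_X(A)\subseteq N_X(A')$. The part of $N_X(A')$ outside $L$ lies in $N_X(L)$. The part in $L\setminus Z^*$ has mass at most $1/8$ by Lemma 3. By maximality, the part in $Z^*$ lies in some $N_{Z^*}(A^*)$ with $A^*\in\mathcal A^*$, up to mass $1/8$. This proves (a).

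For (b), suppose that $\mathcal D$ shatters a set $Y$ of size $2h$. For each $h$-element subset of $Y$, choose a member of $\mathcal L'$ with this trace on $Y$. By (1), none of the chosen members contains another, so they are scattered. Their traces shatter every $h$-element subset of $Y$, which contradicts Lemma 1. □

## 3 Algorithms

A set $R\subseteq V$ *hits* a member $A$ if $R\cap N(A)\ne\emptyset$. It is a *hitting set* for $\mathcal L$ if it hits all members. A *fractional hitting set* is a vector $x\ge0$ with $x(N(A))\ge1$ for all $A\in\mathcal L$. We consider only families in which every $N(A)$ is non-empty, and write $\tau^*(\mathcal L)$ for the minimum cost $c^Tx$ of a fractional hitting set.

### 3.1 Repeated sampling

In this subsection $G$ again excludes a split graph on $h$ vertices as an induced minor. Set $\lambda:=K'k$, where $K'\ge1$ is a sufficiently large absolute constant. Thus $\lambda=O(h)$.

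**Lemma 6.** *Let $x$ be a fractional hitting set for a nested family $\mathcal L$. Let $R$ contain each vertex $v$ independently with probability $\min\{1,\lambda x(v)\}$. Then the members not hit by $R$ have a fractional hitting set $x'$, depending on $R$, with $\mathbb E[x']\le x/2$.*

*Proof.* Vertices with $x(v)>1/k$ always belong to $R$. Discard the members adjacent to such a vertex, and let $X:=\{v\mid0<x(v)\le1/k\}$. Each remaining member has a trace of mass at least 1 on $X$.

Order $X$ as follows. Start with $X_1:=X$. While $X_i\neq\emptyset$, apply Proposition 5 to $X_i$ to obtain $v_i$, $\mathcal Z_i$ and $\mathcal D_i$, and set $X_{i+1}:=X_i\setminus\{v_i\}$. Call $v_i$ *bad* if $R$ misses some $D\in\mathcal D_i$ with $x(D)\ge1/2$. We first show that
$$\Pr[v_i\text{ is bad}]\le1/8.\tag{2}$$

If $v_i$ is bad, then by Proposition 5(a) the set $R$ misses some $D\cap Z$ of mass at least $1/4$, where $D\in\mathcal D_i$ and $Z\in\mathcal Z_i$. Fix $Z\in\mathcal Z_i$ with $x(Z)\ge1/4$, and set $\eta:=2^{-k-4}$. The sets $D\cap Z$ of mass at least $1/4$ have measure at least $1/8$ under the distribution $x/x(Z)$ on $Z$. Their VC-dimension is less than $2h$. By (T4), some number $m=O(k)$ of independent points meets all of them with probability at least $1-\eta$.

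Place on each vertex $v$ an independent Poisson number of points with mean $\lambda x(v)$. Since $1-e^{-s}\le\min\{1,s\}$, we can couple this experiment with $R$ so that every vertex with a point lies in $R$. The number of points in $Z$ is Poisson with mean at least $\lambda/4$. For large $K'$, it is at least $m$ with probability at least $1-\eta$, by (T5). Given their number, these points are independent with distribution $x/x(Z)$. A union bound over $\mathcal Z_i$ now gives $\Pr[v_i\text{ is bad}]\le2^k\cdot2\eta=1/8$.

Set $x'(v):=4x(v)$ for bad vertices, and $x'(v):=0$ otherwise. By (2), $\mathbb E[x']\le x/2$.

Let $A$ be a member that is not hit. Every $v_i\in N(A)$ with $1/2\le x(N_{X_i}(A))\le1$ is bad. As $i$ decreases, $x(N_{X_i}(A))$ grows from 0 to at least 1, in steps of at most $1/4$. Its last value not exceeding 1 is therefore at least $3/4$. So the steps that end in $[1/2,1]$ have total size at least $1/4$. Hence $x'(N(A))\ge1$. □

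**Proposition 7.** *Given $h$ and a nested family $\mathcal L$, one can compute in expected polynomial time a hitting set $R$ with $\mathbb E[c(R)]\le2\lambda\,\tau^*(\mathcal L)$.*

*Proof.* Repeat the following until all members are hit. Compute an optimal fractional hitting set for the remaining members, sample from it as in Lemma 6, and add the sample to $R$.

By Lemma 6, the expected LP value after $i$ rounds is at most $2^{-i}\tau^*(\mathcal L)$. The expected cost of a round is at most $\lambda$ times its LP value. Summing gives the cost bound. In each round, a remaining member is hit with probability at least $1-e^{-\lambda}\ge1/2$. The expected number of rounds is thus $O(\log(|\mathcal L|+1))$. □

The objects constructed in Section 2 occur only in the analysis. The algorithm does not compute them.

### 3.2 From hitting sets to Steiner forests

The following reduction holds on every graph. It differs from the usual moat growing in one point: a vertex adjacent to several moats is charged only once.

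**Proposition 8.** *For a Steiner forest instance with $c(T)=0$, one can compute in polynomial time a nested family $\mathcal L$ with the following properties.*

*(a) $\tau^*(\mathcal L)\le v_{LP}(TNCut)$.*

*(b) From any hitting set $R$ for $\mathcal L$, one can compute in polynomial time a feasible set $F$ with $c(F)\le3c(R)$.*

*Proof.* Start with $S_0:=T$, and give each vertex $v$ the residual cost $c(v)$. For $i=1,2,\dots$, do the following as long as $S_{i-1}$ is infeasible.

1. Let $\mathcal M_i$ be the family of components of $G[S_{i-1}]$ that contain exactly one vertex of some pair. Set $B_i:=\bigcup_{A\in\mathcal M_i}N(A)$. This set is non-empty and disjoint from $S_{i-1}$.
2. Choose $v_i\in B_i$ of minimum residual cost $\varepsilon_i$. Subtract $\varepsilon_i$ from the residual cost of each vertex of $B_i$.
3. Set $S_i:=S_{i-1}\cup\{v_i\}$.

Let $S_\ell$ be the final set. By construction,
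$$\sum_{i:\,v\in B_i}\varepsilon_i\le c(v)\quad\text{for all }v,\qquad\text{with equality for }v_1,\dots,v_\ell.\tag{3}$$

Set $\mathcal L:=\bigcup_i\mathcal M_i$. The sets $S_i$ increase, so $\mathcal L$ is nested. For $A\in\mathcal L$, the set $N(A)$ contains no terminal and separates a pair. Every LP solution to $TNCut$ is thus a fractional hitting set, which proves (a).

For (b), start with $F:=S_\ell\cup R$. For $j=\ell,\dots,1$, delete $v_j$ if $v_j\notin R$ and $F$ remains feasible. For the final $F$, let $Q:=F\setminus(R\cup T)$. We show that
$$|Q\cap B_i|\le2\,|R\cap B_i|\qquad\text{for all }i.\tag{4}$$

Fix $i$. Let $S':=S_{i-1}\cup R$ and $Q':=Q\setminus S_{i-1}$. The set $S'\cup Q'$ contains $F$, so it is feasible. Removing any $v_j\in Q'$ makes it infeasible. Indeed, $j\ge i$, so $S'\cup Q'$ is contained in the set from which $v_j$ could not be deleted.

In $G[S'\cup Q']$, contract each component of $G[S']$ to a node. Mark the nodes that contain a member of $\mathcal M_i$. Since $R$ hits that member, each marked node contains a vertex of $R\cap B_i$. So at most $|R\cap B_i|$ nodes are marked. Moreover, if the two vertices of a pair lie in different nodes, then both nodes are marked.

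For each vertex of $Q\cap B_i\subseteq Q'$, select one edge to a marked node. The selected edges form disjoint stars. Extend them to a maximal spanning forest of the contracted graph, and then repeatedly remove unmarked nodes of degree at most 1. This preserves all paths between marked nodes. Hence $S'$ together with the surviving vertices of $Q'$ is feasible. It follows that all of $Q'$ survives, and so do all selected edges.

In the remaining forest, unmarked nodes have degree at least 2. The degrees of the marked nodes therefore sum to at most twice their number. Each selected edge is counted in this sum, which proves (4).

Finally, (3) and (4) give
$$c(Q)=\sum_i\varepsilon_i|Q\cap B_i|\le2\sum_i\varepsilon_i|R\cap B_i|\le2c(R).$$
Thus $c(F)\le3c(R)$. □

The usual dual solution, in which each adjacent moat charges a vertex separately, cannot certify a constant gap on our classes. Take a clique of $n$ vertices of cost 1. Attach a pendant terminal to each, and add $n$ terminals adjacent exactly to the clique. Uniform dual growth stops at the value $2n/(n+1)<2$, whereas every Steiner tree costs $n$.

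Yet this graph excludes a fixed split graph, namely a triangle with a new common neighbor for each pair of its vertices. Among three pairwise non-adjacent branch sets, two must be single terminals. Either one of them is pendant, or they have the same neighbors.

## 4 Strength of the formulations

### 4.1 Integrality gaps

We can now prove the main result.

**Theorem 9.** *Let $H$ be a split graph on $h$ vertices, and let $G$ exclude $H$ as an induced minor. On $G$, each of the following has gap $O(h)$, with an absolute implied constant:*

- *$TNCut$ for node-weighted Steiner forest and Steiner tree;*
- *$RSA$ for node-weighted Steiner tree;*
- *$NCut$ and $ESA$ for MWCSP, measured by the loss.*

*Given $h$, one can compute in expected polynomial time a solution whose expected cost, or loss, is within this factor of the LP bound.*

*Proof.* Consider Steiner forest first. The terminals contribute the same cost to all integer and LP solutions, so we may assume $c(T)=0$. Propositions 7 and 8 give a feasible set $F$ with
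$$\mathbb E[c(F)]\le6\lambda\,v_{LP}(TNCut).\tag{5}$$

For MWCSP, compute an optimal LP solution $x$ to $NCut$. This takes polynomial time, because the constraints can be separated by minimum cut computations. Set $c(v):=\max\{0,-p(v)\}$ and $T:=\{v\in T_p\mid x(v)\ge3/4\}$. If $|T|\le1$, let $S:=T$.

Otherwise, every separator $C$ of two vertices of $T$ satisfies $x(C)\ge1/2$. So $T$ lies in one component of $G$, and $\min\{1,2x\}$ is an LP solution to $TNCut$ for the Steiner tree instance $(G,T,c)$. Compute $F$ as in (5), and let $S$ be the component of $G[F]$ that contains $T$.

In both cases, the expected loss of $S$ is at most
$$4\sum_{v\in T_p}p(v)(1-x(v))+12\lambda\,c^Tx\ \le\ 12\lambda\,\big(p(T_p)-p^Tx\big).$$
The statements for $RSA$ and $ESA$ follow because these relaxations are at least as strong. □

A standard set cover instance shows that neither the assumption on $H$ nor the order of the bound can be improved in general.

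**Proposition 10.** *For each $q\ge1$ there is a split graph without a $K_{2q+2}$ minor on which all four formulations have gap at least $(q+1)/2$. The instances have at most $4^q$ terminals, or vertices of positive weight.*

*Proof.* Take a clique $Q$ of $2q$ vertices of cost 1. For each $q$-element set $B\subseteq Q$, add a terminal $t_B$ with neighborhood $B$. Add a root terminal $r$ with neighborhood $Q$. Terminals have cost 0. The graph is split and has treewidth $2q$, so it has no $K_{2q+2}$ minor. A Steiner tree meets every $B$, and thus costs at least $q+1$.

Set $x:=1/q$ on $Q$ and $x:=1$ on the terminals. Set $y:=1/q$ on the arcs $(r,v)$ for $v\in Q$ and $(v,t_B)$ for $v\in B$, and $y:=0$ elsewhere. Each vertex $v\ne r$ can receive a flow of value $x(v)$ from $r$ within the capacities $y$. So $(x,y)$ is an LP solution to $RSA$ of cost 2.

For MWCSP, give the terminals weight $q+1$ and the vertices of $Q$ weight $-1$. Every connected set has loss at least $q+1$. Putting value 1 on the arc from the artificial root to $r$ extends $(x,y)$ to an LP solution to $ESA$ of loss 2. □

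For complete graphs, minors and induced minors coincide. The worst gap on $K_h$-minor-free graphs is therefore $\Theta(h)$. We also obtain the dichotomy.

**Theorem 11.** *Let $\mathcal G$ be a graph class closed under induced minors.*

*(a) If some split graph is not in $\mathcal G$, then all four formulations have bounded gap on $\mathcal G$. Node-weighted Steiner forest and the minimization form of MWCSP then have randomized constant-factor approximation algorithms on $\mathcal G$.*

*(b) Otherwise, each of the four formulations has gap at least $\frac14\log_2t$ on instances in $\mathcal G$ with $t$ terminals, or vertices of positive weight, for arbitrarily large $t$. Moreover, for every $\varepsilon\in(0,1)$ it is $\mathcal{NP}$-hard to approximate node-weighted Steiner tree on $\mathcal G$ within $(1-\varepsilon)\ln|T|$.*

*Proof.* Part (a) is Theorem 9, and the gaps in (b) come from Proposition 10.

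For the hardness, consider a set cover instance with $n$ elements. Make the sets a clique of vertices of cost 1. Add a terminal of cost 0 for each element, adjacent to the sets that contain it, and one more terminal adjacent to all sets. The graph is split, and its feasible sets correspond to set covers of the same cost. By Dinur and Steurer [2014], approximating set cover within $(1-\varepsilon)\ln n$ is $\mathcal{NP}$-hard for every $\varepsilon\in(0,1)$. □

The hardness carries over to the minimization form of MWCSP by giving the terminals large weights.

### 4.2 Comparison of edge and node based formulations

Theorem 11 draws the same boundary for both kinds of formulations. For Steiner tree, their LP values are in fact close on every single instance. We use two known results, combined as in the work of Király and Lau [2008] on orientations. Two terminals are *$\ell$-element-connected* if they are joined by $\ell$ paths that share no edge and no non-terminal.

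(T6) If all pairs of terminals are $\ell$-element-connected, then any edge between two non-terminals can be either deleted or contracted so that this remains true (Hind and Oellermann [1996]).

(T7) Suppose that every cut of a hypergraph on $T$ is crossed by at least $2q$ hyperedges, and let $r\in T$. Then one can choose a *tail* in each hyperedge so that every non-empty $U\subseteq T\setminus\{r\}$ meets at least $q$ hyperedges whose tails lie outside $U$ (Frank et al. [2003], Király and Lau [2008]).

**Theorem 12.** *Every node-weighted Steiner tree instance satisfies $v_{LP}(RSA)\le2\,v_{LP}(TNCut)$.*

*Proof.* Let $x$ be a rational optimal LP solution to $TNCut$, and let $q$ be a positive integer such that $qx$ is integral. Replace each non-terminal $v$ by $2qx(v)$ pairwise non-adjacent copies, which inherit its adjacencies. Replace each edge between two terminals by $2q$ paths of length two.

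In the new graph, any two terminals are $2q$-element-connected. To see this, consider a minimum set of edges and non-terminals that separates them. Each edge has a non-terminal end, so we may assume that the set consists of non-terminals. By minimality, it contains all or none of the copies of a vertex, and all or none of the middle vertices of a replaced edge. If it contains middle vertices, it has at least $2q$ elements. Otherwise the corresponding vertices of $G$, together with those of value 0, form a separator $C$, and the set has $2qx(C)\ge2q$ elements.

Apply (T6) until no two non-terminals are adjacent. This yields disjoint connected sets of non-terminals. Their non-empty sets of adjacent terminals are the hyperedges of a hypergraph to which (T7) applies. For each hyperedge, choose an arborescence that starts at its tail, runs through the associated connected set, and has the other terminals of the hyperedge as leaves.

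Project the arborescences to $G$, counting a path through a middle vertex as one arc. Let $y(a)$ be the multiplicity of the arc $a$, divided by $q$. Each copy is entered at most once, so $y(\delta^-(v))\le2x(v)$ for $v\notin T$. By (T7),
$$y(\delta^-(U))\ge1\qquad\text{for all }U\subseteq V\setminus\{r\}\text{ with }U\cap T\ne\emptyset.\tag{6}$$

Decrease $y$ to a minimal non-negative vector that satisfies (6). Every arc of positive value then enters a set that is tight in (6). We claim that $y(\delta^-(U))\ge y(\delta^-(v))$ whenever $v\in U\subseteq V\setminus\{r\}$. The argument is that of Goemans and Myung [1993]. Take a counterexample with $|U|$ minimum. Some arc $(u,v)$ with $u\in U$ has positive value, so it enters a tight set $W$. Submodularity gives
$$y(\delta^-(U\cap W))\le y(\delta^-(U))+y(\delta^-(W))-y(\delta^-(U\cup W))\le y(\delta^-(U)).$$
The set $U\cap W$ contains $v$ but not $u$, so it is a smaller counterexample. This proves the claim.

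Applied to tight sets, the claim also gives $y(\delta^-(v))\le1$ for all $v$. Set $x'(r):=1$ and $x'(v):=y(\delta^-(v))$ for $v\ne r$. Then $(x',y)$ is an LP solution to $RSA$ with $x'\le2x$. □

For unweighted Steiner tree, Rehfeldt et al. [2020] use the objective $x(V)-1$ in $TNCut$. They compare it with the bidirected cut formulation $BDCut$, which minimizes $\sum_ay(a)$ subject to (6).

**Corollary 13.** *With these objectives, the supremum of $v_{LP}(BDCut)/v_{LP}(TNCut)$ over all unweighted Steiner tree instances equals 2.*

*Proof.* The vector $y$ above satisfies
$$\sum_ay(a)=x'(V)-1\le|T|-1+2x(V\setminus T)\le2(x(V)-1).$$
The lower bound is Proposition 7 of Rehfeldt et al. [2020]. □

## 5 Conclusion

Among classes closed under induced minors, the split graphs are the only obstruction to bounded gaps for the standard formulations of induced connectivity. Excluding one of them, on $h$ vertices, bounds the gaps by $O(h)$, however dense the graph is. Edge variables do not move this boundary, and for Steiner tree they improve the LP bound by a factor of at most 2.

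The bound $O(h)$ is tight for complete graphs, but we have not determined the order of the gap for each individual split graph. Our constants are large, and the algorithm is randomized. It also remains open which classes have bounded gaps when only closure under vertex deletion is assumed.

## References

A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24, 1995.

E. Álvarez-Miranda, I. Ljubić, and P. Mutzel. The maximum weight connected subgraph problem. In *Facets of Combinatorial Optimization*. Springer, 2013.

P. Berman and G. Yaroslavtsev. Primal-dual approximation algorithms for node-weighted network design in planar graphs. In *APPROX*, 2012.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

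S. Borst, M. Eliáš, and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. arXiv:2410.18542, 2024.

T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

C. Chekuri, A. Ene, and A. Vakilian. Node-weighted network design in planar and minor-closed families of graphs. arXiv:1910.07616, 2019.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

E. D. Demaine, M. Hajiaghayi, and P. N. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Transactions on Algorithms*, 10, 2014.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

M. Fischetti, M. Leitner, I. Ljubić, M. Luipersbeck, M. Monaci, M. Resch, D. Salvagnin, and M. Sinnl. Thinning out Steiner trees: a node-based model for uniform edge costs. *Mathematical Programming Computation*, 9, 2017.

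A. Frank, T. Király, and Z. Király. On the orientation of graphs and hypergraphs. *Discrete Applied Mathematics*, 131, 2003.

M. X. Goemans and Y. Myung. A catalog of Steiner tree formulations. *Networks*, 23, 1993.

M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Online node-weighted Steiner forest and extensions via disk paintings. *SIAM Journal on Computing*, 46, 2017.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

H. R. Hind and O. Oellermann. Menger-type results for three or more vertices. *Congressus Numerantium*, 113, 1996.

T. Király and L. C. Lau. Approximate min-max theorems for Steiner rooted-orientations of graphs and hypergraphs. *Journal of Combinatorial Theory, Series B*, 98, 2008.

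P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms*, 19, 1995.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

C. Lee and S. Oum. Number of cliques in graphs with a forbidden subdivision. *SIAM Journal on Discrete Mathematics*, 29, 2015.

W. Mader. Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 37, 1972.

I. Penev, S. Thomassé, and N. Trotignon. Isolating highly connected induced subgraphs. *SIAM Journal on Discrete Mathematics*, 30, 2016.

D. Rehfeldt, H. Franz, and T. Koch. Optimal connected subgraphs: Formulations and algorithms. ZIB Report 20-23, Zuse Institute Berlin, 2020.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

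R. Thomas and P. Wollan. An improved linear edge bound for graph linkages. *European Journal of Combinatorics*, 26, 2005.

A. Thomason. An extremal function for contractions of graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.

Y. Wang, A. Buchanan, and S. Butenko. On imposing connectivity constraints in integer programs. *Mathematical Programming*, 166, 2017.
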